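# Convergence rate and missing information for block Gibbs samplers in well-specified linear mixed models with arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-block Gibbs sampler for the Bayesian linear mixed model is geometrically ergodic under weak conditions, even when $p>N$. We compare its convergence rate $\rho$ with the fraction of missing information $\varphi$, an eigenvalue of an explicit matrix with one row per variance component. We fix the number of random factors, proper gamma priors and the true precisions, and assume that the data come from the model. The regression coefficients are either drawn from their normal prior, or have a flat prior and a full rank design. Then, with probability at least $1-\delta$,
$$c\varphi\le\rho\le C\varphi\qquad\text{and}\qquad c(1-\varphi)^2\le 1-\rho\le C(1-\varphi),$$
where $c$ and $C$ depend neither on the design matrices nor on their dimensions. The exponent 2 cannot be lowered. This gives necessary and sufficient conditions for the rate to stay away from one, and for it to tend to zero, along any sequence of designs. In a random intercept model with bounded group sizes of at least two, standard normal covariates and a standard normal prior, the spectral gap has exact order $N^{-1}+(1-p/N)_+^2$.

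## 1. Introduction

Consider the linear mixed model with $r\ge1$ random factors,
$$Y=X\beta+\sum_{i=1}^r Z_iu_i+u_0. \tag{1}$$
The known matrices $X$ and $Z_i$ are $N\times p$ and $N\times q_i$. The error $u_0$ is treated as one more factor, with $Z_0=I$ and $q_0=N$. Given $\lambda=(\lambda_0,\dots,\lambda_r)$, the vectors $u_i\sim \mathrm N_{q_i}(0,\lambda_i^{-1}I)$ are independent. A priori, $\beta,\lambda_0,\dots,\lambda_r$ are independent, and $\lambda_i\sim\mathrm{Gamma}(a_i,b_i)$ with $a_i,b_i>0$. Two priors on $\beta$ are allowed. Under the *normal prior*, $\beta\sim\mathrm N_p(\mu_\beta,\Sigma_\beta)$ and $X$ is arbitrary. Under the *flat prior*, $\operatorname{rank}(X)=p<N$.

The block Gibbs sampler alternates between $\theta=(\beta,u_1,\dots,u_r)$ and $\lambda$. Its $\lambda$-component is a reversible Markov chain. Let $\rho$ be the norm of the Markov operator of this chain on square integrable functions with posterior mean zero. This is the best geometric rate of convergence in total variation from almost every starting point [22, 23]. It also governs Monte Carlo error: the worst-case ratio of the asymptotic variance of an ergodic average to the posterior variance is $(1+\rho)/(1-\rho)$.

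Sufficient conditions for $\rho<1$ were given by Johnson and Jones [11] and Román and Hobert [24, 25]. Abrahamsen and Hobert [1] (hereafter A&H) removed every assumption on $X$, and de la Cruz and Humeniy [7] have recently treated heavy-tailed random effects. These results are qualitative. In particular, A&H show that geometric ergodicity survives when $p>N$, but not whether the sampler remains fast.

The behavior of $\rho$ in large problems is the subject of convergence complexity analysis [21], and results for (1) are confined to special designs. Qin and Hobert [20] and Jin and Hobert [10] proved that the rate tends to zero in random intercept models. In [10] the average group size must grow faster than $q_1^{2+\epsilon}$. Yang and Rosenthal [29] and Davis and Hobert [6] studied a differently blocked sampler for a one-way model with known error variance. The theory for crossed designs in [18] takes all variances as known. Ascolani and Zanella [2] obtained bounded warm-start mixing times for two-level models with independent, identically distributed groups. As they point out, their Bernstein–von Mises argument does not control the spectral gap, which is sensitive to regions of negligible posterior probability.

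We bound $\rho$ from both sides for every design, under the following assumption.

**(A)** The data $y$ are generated from (1) with $\lambda=\lambda^*$. Under the normal prior, $\beta$ is drawn from that prior. Under the flat prior, $\beta$ is arbitrary.

Let $\mathcal I$ be the Fisher information about $(\log\lambda_i)_{i=0}^r$ at $\lambda^*$ in the marginal likelihood; see (6). Let $\mathcal I^c=\operatorname{diag}(q_0/2,\dots,q_r/2)$ be the information when $\theta$ is also observed. Define the *fraction of missing information*
$$\varphi=\max_{h\ne0}\frac{h^T(\mathcal I^c-\mathcal I)h}{h^T(I+\mathcal I^c)h}\in[0,1). \tag{2}$$
The identity matrix stands in for prior information. Without it, (2) is the classical local rate of the EM algorithm [8], whose connection with Gibbs sampling under a Gaussian approximation is well known [13, 27].

Throughout, $\delta\in(0,1)$ is fixed. The letters $c$ and $C$, and all numbered constants, denote positive numbers depending only on $r$, $\delta$, $\lambda^*$ and the $(a_i,b_i)$. We write $x\asymp x'$ if $cx'\le x\le Cx'$. The next three results follow from Proposition 1 in Section 3.

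**Corollary 1.** *Under* (A), *for every design, with probability at least $1-\delta$,*
$$c\varphi\le\rho\le C\varphi\qquad\text{and}\qquad c(1-\varphi)^2\le1-\rho\le C(1-\varphi). \tag{3}$$
*Hence, along any sequence of designs with $r$, $\lambda^*$ and the gamma priors fixed:*

1. *$(1-\rho)^{-1}$ is bounded in probability if and only if $\sup\varphi<1$;*
2. *$\rho\to0$ in probability if and only if $\varphi\to0$.*

No balance, replication or growth condition is imposed, and the variance components need not be identifiable. Thus one matrix of order $r+1$, evaluated at one point, controls the sampler on its whole state space. Section 4 shows that the square in (3) is necessary.

The second corollary describes what happens in the regime of A&H. A one-way layout is a design with $r=1$ in which $Z_1$ is the indicator matrix of a partition of the observations into groups.

**Corollary 2.** *Assume* (A), *the normal prior, and a one-way layout with group sizes in $[2,K]$. Let the rows of $X$ be independent draws from a centered normal distribution, and put $\nu=\operatorname{tr}(I+X\Sigma_\beta X^T)^{-1}$. With probability at least $1-\delta$, and with constants that may also depend on $K$,*
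$$1-\rho\asymp N^{-1}+(\nu/N)^2 .$$
*If the entries of $X$ are independent standard normal, this becomes $1-\rho\asymp N^{-1}+(1-p/N)_+^2$ when $\Sigma_\beta=I$, and $1-\rho\asymp1$ when $\Sigma_\beta=I/p$.*

So with $\Sigma_\beta=I$, the relaxation time $(1-\rho)^{-1}$ rises from order 1 to order $N$ as $p$ approaches $N$, and stays there for all larger $p$.

**Corollary 3.** *Assume* (A) *and the flat prior, and let $X$ be a column of ones. Each of the following holds with probability at least $1-\delta$.*

1. *In a one-way layout with group sizes $N_1,\dots,N_{q_1}$, we have $\rho\asymp q_1^{-1}\big(1+\sum_lN_l^{-1}\big)$.*
2. *In an additive two-way crossed layout with at most one observation per cell, and at least three in each row and each column, we have $1-\rho\ge c$.*

By the first part, $\rho\to0$ as soon as the number of groups and the smallest group size diverge, however slowly. The result of [10] needs much faster growth, although it does not need (A). The second part allows any such pattern of empty cells.

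Section 2 describes the sampler and puts the model in a standard form. Section 3 contains the main result and its proof. Sharpness and limitations are discussed in Section 4, and the lemmas are proved in the Appendix.

## 2. The block Gibbs sampler

Regard $u_0=y-X\beta-\sum_{i\ge1}Z_iu_i$ as a function of $\theta$. Given $\theta$, the precisions are independent, with
$$\lambda_i\mid\theta\sim\mathrm{Gamma}\big(a_i+q_i/2,\ b_i+\|u_i\|^2/2\big). \tag{4}$$
Given $\lambda$, the vector $\theta$ is normal. Its density is proportional to the prior density of $\beta$ times $\exp(-\sum_i\lambda_i\|u_i\|^2/2)$. Here and below, $i$ ranges over $0,\dots,r$. Moments of $\theta$ and $\lambda$ are posterior moments. By Liu, Wong and Kong [14], $\rho$ is the squared maximal correlation between the two blocks:
$$\rho=\sup_g\frac{\operatorname{Var}\mathrm E[g(\theta)\mid\lambda]}{\operatorname{Var}g(\theta)}=\sup_f\frac{\operatorname{Var}\mathrm E[f(\lambda)\mid\theta]}{\operatorname{Var}f(\lambda)}. \tag{5}$$
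The suprema are over square integrable functions, and by density bounded functions suffice.

We now standardize. Under the normal prior let $G=I$. Under the flat prior let the columns of $G$ be an orthonormal basis of $\operatorname{col}(X)^\perp$, so that the terms involving $X$ below vanish. Put
$$V_*=G^T\Big(X\Sigma_\beta X^T+\sum_i Z_iZ_i^T/\lambda_i^*\Big)G,\qquad \xi=V_*^{-1/2}G^T(y-X\mu_\beta),$$
$$M_i=(\lambda_i^*)^{-1/2}V_*^{-1/2}G^TZ_i,\qquad A_i=M_iM_i^T .$$
Under (A), $\xi$ is standard normal. Also $A_i\succeq0$, $\operatorname{rank}(A_i)\le q_i$ and $\sum_iA_i\preceq I$.

Let $d=r+1$ and $n_i=1+q_i/2$. We use the coordinates
$$s_i=\lambda_i^*/\lambda_i,\qquad h_i=s_i-1,\qquad w_i=h_i/s_i=1-1/s_i .$$
Thus $h$ ranges over $(-1,\infty)^d$, and the true value is $h=0$. Define
$$H(h)=\sum_ih_iA_i,\qquad V(h)=I+H(h),\qquad D(h)=I-V(h)^{-1}.$$
The argument $h$ is often omitted. Note that $V\succeq\min(1,s_0,\dots,s_r)I$ and $\|H\|\le\max_i|h_i|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

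The marginal model is $\xi\sim\mathrm N(0,V(h))$, so
$$\mathcal I_{ij}=\tfrac12\operatorname{tr}(A_iA_j),\qquad \|h\|_*^2:=h^T(I+\mathcal I)h=\|h\|^2+\tfrac12\|H\|_F^2 . \tag{6}$$
With $M=(M_0\ \cdots\ M_r)$ we have $H=M(\bigoplus_ih_iI_{q_i})M^T$ and $\|M\|\le1$. Hence $\mathcal I\preceq\mathcal I^c$.

The posterior density of $h$ is $\pi=\pi_0L/\mathcal Z$, where
$$\pi_0(h)=\prod_is_i^{-a_i-1}e^{-b_i\lambda_i^*/s_i},\qquad L(h)=\det(V)^{-1/2}e^{\xi^TD\xi/2}. \tag{7}$$
Since $L$ is bounded by a polynomial in $\lambda$, the constant $\mathcal Z$ is finite and each $\log\lambda_i$ has finite posterior variance.

By Gaussian conditioning, the vector $v_i=\lambda_i^{1/2}u_i$ has, given $\lambda$, mean and covariance
$$m_i=s_i^{1/2}M_i^T(\xi-D\xi),\qquad S_i(h)=I-s_iM_i^TV^{-1}M_i\preceq I . \tag{8}$$
Therefore
$$J_i:=\operatorname{Var}\big(\|v_i\|^2/2\mid\lambda\big)=\tfrac12\operatorname{tr}S_i^2+m_i^TS_im_i . \tag{9}$$

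Finally, let $\sigma_i=\operatorname{tr}S_i(0)=q_i-\operatorname{tr}A_i$. The $i$th diagonal entry of the nonnegative definite matrix $\mathcal I^c-\mathcal I$ is $(q_i-\operatorname{tr}A_i^2)/2$, which lies in $[\sigma_i/2,\sigma_i]$. It follows that
$$\max_i\frac{\sigma_i}{2n_i}\le\varphi\le\sum_i\frac{\sigma_i}{n_i}. \tag{10}$$

## 3. Convergence analysis of the block Gibbs sampler

Define
$$\gamma=1-\varphi=\min_{h\neq0}\frac{\|h\|_*^2}{\sum_in_ih_i^2},\qquad \gamma_1=\min_i\frac{1+\mathcal I_{ii}}{n_i},\qquad \gamma_2=\frac{\min_{\|h\|=1}\|h\|_*^2}{\max_in_i},$$
and let $\gamma_*=\max(\gamma\gamma_1,\gamma_2)$. Since $\gamma_2\le\gamma\le\gamma_1\le1$, we have $\gamma^2\le\gamma_*\le\gamma$.

**Proposition 1.** *Under* (A), *for either prior on $\beta$ and every design, with probability at least $1-\delta$,*
$$c\varphi\le\rho\le C\varphi\qquad\text{and}\qquad c\gamma_*\le1-\rho\le C\gamma .$$

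**Remark 1.** The two bounds on $1-\rho$ have the same order if the $q_i$ are comparable, or if $\gamma_1$ is bounded below. The latter means that each variance component would be well estimated if the others were known. In every case $\gamma_*\ge1/\max_in_i$, so the relaxation time is at most linear in $N+q_1+\dots+q_r$, whatever the value of $p$.

We first derive the corollaries.

*Proof of Corollary 1.* Use $\gamma_*\ge\gamma^2$. The two equivalences follow because $\delta$ is arbitrary. ∎

*Proof of Corollary 2.* Here $n_0\asymp n_1\asymp N$, so $1-\rho\asymp N^{-1}\min_{\|h\|=1}\|h\|_*^2$. It suffices to treat large $N$. Write $Z_1Z_1^T=I+F$, where $\operatorname{tr}F=0$, $\|F\|\le K$ and $\|F\|_F^2\asymp N$.

Let $W=(I+X\Sigma_\beta X^T)^{-1}$, so that $cW\preceq V_*^{-1}\preceq CW$. For symmetric $T$, the quantity $\operatorname{tr}(WTWT)$ is increasing in $W\succeq0$. After a fixed linear change of variables $h\mapsto x$, we therefore have
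$$\|h\|_*^2\asymp Q(x):=\|x\|^2+e(x)^2,\qquad e(x)=\|W^{1/2}(x_0I+x_1F)W^{1/2}\|_F .$$

Condition on the spectrum of $W$. Then $W$ is distributed as $OW_0O^T$, with $O$ uniform on $SO(N)$, and the mean of $Q(x)$ is
$$\bar Q(x)=\|x\|^2+x_0^2\operatorname{tr}W^2+x_1^2\,\frac{\nu^2+(1-2/N)\operatorname{tr}W^2}{(N-1)(N+2)}\,\|F\|_F^2 .$$
Indeed, by invariance the mean of $\operatorname{tr}(WFWF)$ is a multiple of $\|F\|_F^2$ for traceless $F$. The multiple is found by noting that $\operatorname{tr}(WTWT)$ sums to $(\nu^2+\operatorname{tr}W^2)/2$ over an orthonormal basis of symmetric matrices $T$. As $\nu^2/N\le\operatorname{tr}W^2\le\nu^2$, the least eigenvalue of $\bar Q$ has order $1+\nu^2/N$.

As a function of $O$, $e(x)$ is $2K\|x\|$-Lipschitz. Its variance is thus at most $C\|x\|^2/N$ [16, Chapter 5]. So $\mathrm E|Q(x)-\bar Q(x)|\le CN^{-1/2}\bar Q(x)$ for each $x$. Polarization in a $\bar Q$-orthonormal basis of $\mathbb R^2$ gives $\bar Q/2\le Q\le2\bar Q$ with probability at least $1-CN^{-1/2}$. This proves the first claim.

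Now let the entries of $X$ be standard normal. If $\Sigma_\beta=I$, then $\nu\ge(N-p)_+$. Append independent columns to $X$ to get a matrix $X'$ with $p'=\max(p,N+1+\lceil\sqrt N\rceil)$ columns. Each new column lowers $\nu$ by at most one, and $\mathrm E\operatorname{tr}(X'X'^T)^{-1}=N/(p'-N-1)\le\sqrt N$. Hence $\mathrm E[\nu-(N-p)_+]\le C\sqrt N$. If $\Sigma_\beta=I/p$, then $N\ge\nu\ge N^2/\operatorname{tr}(I+XX^T/p)$, and the last trace has mean $2N$. Markov's inequality finishes both cases. ∎

*Proof of Corollary 3.* In the one-way layout, $\sigma_0=1+\operatorname{tr}A_1\le1+q_1$ and
$$\sigma_1=\operatorname{tr}\big(I+(\lambda_0^*/\lambda_1^*)Z_1^TGG^TZ_1\big)^{-1}.$$
The matrix $Z_1^TGG^TZ_1$ is singular, and equals $\operatorname{diag}(N_l)$ minus a nonnegative definite matrix of rank one. So $\sigma_1\asymp1+\sum_lN_l^{-1}$. Since $q_1/N\le q_1^{-1}\sum_lN_l^{-1}$, part 1 follows from (10).

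For part 2, recall that restricting the data to a subspace of contrasts cannot increase the Fisher information. The contrasts orthogonal to $Z_1$ and $Z_2$ give
$$\|H\|_F^2\ge(N-q_1-q_2)h_0^2\ge Nh_0^2/3 .$$
Hence $\|h_1A_1+h_2A_2\|_F\le3\|H\|_F$. The contrasts orthogonal to $Z_2$ give
$$\|h_1A_1+h_2A_2\|_F^2\ge ch_1^2\sum_l\min(\psi_l,1)^2,$$
where the $\psi_l$ are the eigenvalues of $Z_1^T(I-P_{Z_2})Z_1$ and $P_{Z_2}$ projects onto $\operatorname{col}(Z_2)$. This matrix is a weighted graph Laplacian with diagonal entries at least $3(1-1/3)=2$. The normalized Laplacian has trace $q_1$ and spectrum in $[0,2]$, so at least $q_1/3$ of its eigenvalues are at least $1/2$. Therefore at least $q_1/3$ of the $\psi_l$ are at least 1. The same argument applies to $h_2$, so $\gamma\ge c$. ∎

The proof of Proposition 1 rests on a weighted Poincaré inequality for $\pi$. It uses two known devices. One is to combine an integration by parts in the tails with a local inequality, as in Bakry et al. [4]. The other is to pass from a Poincaré inequality to a two-block Gibbs sampler by the Cramér–Rao inequality, as is also done in [3]. The work lies in making each step uniform over all designs and over the whole parameter space.

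Let $\mu_l$ be the eigenvalues of $H$, and define
$$\kappa=1+\sum_l\min(\mu_l^2,1),\qquad \Phi=1+\|w\|^2+\|D\|_F^2,\qquad \Psi=1+\|w\|^2+\|D\xi\|^2 .$$
Both $\Phi$ and $\Psi$ are nondecreasing along rays from the origin. Indeed, the eigenvectors of $H$ are constant on a ray, and $|t\mu/(1+t\mu)|$ is nondecreasing in $t\ge0$.

Let $\tilde D=\max(D,-1)$, defined spectrally. Then $0\preceq\tilde D-D\preceq D^2$. For symmetric $F$, put $\mathcal N(F)=\xi^TF\xi-\operatorname{tr}F$.

**Lemma 1.** *With probability at least $1-\delta$, the following hold for all $h$ and $i$:*

(a) *$\Phi\le C\Psi^{5/4}$, $\Psi\le C\Phi^{6/5}$ and $\kappa\le C\Psi$;*

(b) *$|\mathcal N(D)|+|\mathcal N(\tilde D)|\le C\Phi^{3/5}\le C\Psi^{3/4}$;*

(c) *$\xi^TA_i\xi\le Cq_i$, $\ \xi^T(A_i-A_i^2)\xi\asymp\operatorname{tr}(A_i-A_i^2)$ and $\|H\xi\|\le C\|H\|_F$.*

The remaining arguments are deterministic, and take place on this event. The next lemma turns information at $h=0$ into a global bound.

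**Lemma 2.** *For all $h$, we have $\sum_in_i\min(h_i^2,1)\le C\kappa/\gamma_*$.*

Put $J=\sum_iw_i^2J_i$. Let $B=\{h:\|h\|_*\le1/2\}$, and write $|B|$ for its volume.

**Lemma 3.** (a) *For all $h$, we have $\|m_i\|^2+J_i\le C\{n_i+\min(1,s_i)\Psi\}$ and $J\le C\Psi^2/\gamma_*$.*

(b) *There is a constant $c_0$ with the following property. If $\varphi\le c_0$, then $J^2\Psi^{-4}+J\Psi^{-3}\le C\varphi$ everywhere, and $J_i\le C\varphi n_i\Psi$ wherever $\varphi\Psi\le c_0$.*

(c) *There is a constant $c_1\le1$ such that $J_i\ge c\sigma_i$ on $c_1B$.*

Let $\mathcal R=\sum_ih_i\partial_i$ denote the radial derivative.

**Lemma 4.** *There is a constant $k_0\geq2$ such that, with $\Omega=\{\Phi\le k_0\}$, for all smooth $f$ and $k\in\{0,2\}$,*
$$\int f^2\Psi^{-k}\,d\pi\le C\int(\mathcal Rf)^2\Psi^{-k-2}\,d\pi+C\int_\Omega f^2\,d\pi .$$

The set $\Omega$ may be unbounded, and we do not assume that it is convex.

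**Lemma 5.** *We have $\pi\ge c/|B|$ on $B$. Moreover, there is a constant $k_1$ such that $\Psi\le k_1$ on $\Omega\cup B$ and, for all smooth $f$,*
$$\int_\Omega(f-\bar f)^2\,d\pi\le\frac C{\gamma_*}\int_{\{\Psi\le k_1\}}\sum_i\frac{s_i^2(\partial_if)^2}{n_i}\,d\pi,\qquad \bar f=\frac1{|B|}\int_Bf(h)\,dh .$$

*Proof of Proposition 1.* We use twice that the $L^1$, $L^2$ and $L^4$ norms of a quadratic polynomial in Gaussian variables are equivalent, with absolute constants [9, Chapter 5].

**Derivatives of conditional means.** Let $g(\theta)$ be bounded. Put $f(h)=\mathrm E[g\mid\lambda]$ and $\Gamma(h)=\operatorname{Var}(g\mid\lambda)$, so that
$$\int\Gamma\,d\pi=\operatorname{Var}g-\operatorname{Var}f. \tag{11}$$
Let $T_i$ be $\|v_i\|^2/2$ minus its mean given $\lambda$. The conditional laws of $\theta$ form an exponential family, so $f$ is smooth. Differentiating under the integral sign, and using $\mathcal R(1/s_i)=-w_i/s_i$ and $\mathcal R(w_i/s_i)=w_i(1-2w_i)/s_i$, we find
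$$s_i\partial_if=\operatorname{Cov}(g,T_i\mid\lambda),\qquad \mathcal R^2f=\operatorname{Cov}\Big(g,\ \big(\textstyle\sum_iw_iT_i\big)^2+\sum_iw_i(1-2w_i)T_i\ \Big|\ \lambda\Big).$$
By the Cauchy–Schwarz inequality and the equivalence of norms,
$$s_i^2(\partial_if)^2\le J_i\Gamma,\qquad(\mathcal Rf)^2\le CJ\Gamma,\qquad(\mathcal R^2f)^2\le C(J^2+\Psi J)\Gamma . \tag{12}$$

**The bound $1-\rho\ge c\gamma_*$.** Apply Lemma 4 with $k=0$ to $f-\bar f$, and then Lemma 5 and (12). Together with Lemma 3(a), this gives
$$\operatorname{Var}f\le C\int J\Psi^{-2}\Gamma\,d\pi+\frac C{\gamma_*}\int_{\{\Psi\le k_1\}}\sum_i\frac{J_i}{n_i}\,\Gamma\,d\pi\le\frac C{\gamma_*}\int\Gamma\,d\pi .$$
By (5) and (11), $\rho\le C/(C+\gamma_*)$, as required.

**The bound $\rho\le C\varphi$.** This is trivial unless $\varphi\le c_0/k_1$, which we now assume. We may also assume $\varphi\le1/2$, so that $\gamma_*\ge1/4$. Apply Lemma 4 to $f-\bar f$ with $k=0$, and again to $\mathcal Rf$ with $k=2$:
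$$\operatorname{Var}f\le C\int(\mathcal R^2f)^2\Psi^{-4}\,d\pi+C\int_\Omega(\mathcal Rf)^2\,d\pi+C\int_\Omega(f-\bar f)^2\,d\pi .$$
By (12) and Lemma 3(b), the first two terms are at most $C\varphi\int\Gamma\,d\pi$. The same is true of the third by Lemma 5, because $J_i\le C\varphi n_i$ on $\{\Psi\le k_1\}$. Hence $\operatorname{Var}f\le C\varphi\operatorname{Var}g$.

**The bound $1-\rho\le C\gamma$.** By (4), $\operatorname{Var}(\log\lambda_i\mid\theta)$ is the trigamma function at $a_i+q_i/2$. Call this number $t_i$; it is at most $C/n_i$. Taking $f=\log\lambda_i$ in (5) gives $1-\rho\le t_i/\operatorname{Var}(\log\lambda_i)$.

By Lemma 5, $\pi$ dominates a constant multiple of the uniform law on $B$. That law has covariance matrix $(I+\mathcal I)^{-1}/(4d+8)$, and $|h_i|\le1/2$ on $B$. So $\operatorname{Var}(\log\lambda_i)\ge c[(I+\mathcal I)^{-1}]_{ii}$. Since $\sum_in_i[(I+\mathcal I)^{-1}]_{ii}\ge1/\gamma$, some $i$ yields $1-\rho\le C\gamma$.

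**The bound $\rho\ge c\varphi$.** The same test function gives $\rho\ge x_i/(x_i+t_i)$, where $x_i=\operatorname{Var}\log(b_i+\|u_i\|^2/2)$. Fix $h\in c_1B$. Let $U$ and $U'$ be independent copies of $\lambda_ib_i+\|v_i\|^2/2$ given $\lambda$. Lemma 3(a) gives $\mathrm EU^2\le Cn_i^2$. By the equivalence of norms and Lemma 3(c),
$$2\operatorname{Var}(\log U)\ge\mathrm E\frac{(U-U')^2}{(U+U')^2}\ge\frac{(\mathrm E|U-U'|)^2}{\mathrm E(U+U')^2}\ge\frac{cJ_i}{n_i^2}\ge\frac{c\sigma_i}{n_i^2}.$$
As $\pi(c_1B)\ge c$, the law of total variance gives $x_i\ge c\sigma_i/n_i^2$. Since $\sigma_i\le2n_i$, it follows that $\rho\ge c\sigma_i/n_i$ for every $i$. Now apply (10). ∎

## 4. Discussion

A Gaussian approximation suggests that $1-\rho$ always has the order of $1-\varphi$. This is false, and the quadratic bound in (3) is attained.

**Proposition 2.** *Assume* (A) *with the flat prior, $r=1$, $\lambda^*=(1,1)$ and any fixed proper gamma priors. Let $N=n^2$, $p=N-n$ and $Z_1=n^{-1/4}G$. Then $1-\varphi\asymp n^{-1}$, while $1-\rho\le Cn^{-2}$ with probability tending to one as $n\to\infty$.*

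*Proof.* Put $\epsilon=n^{-1/2}$. Then $A_0=I_n/(1+\epsilon)$ and $A_1=\epsilon A_0$, so $\|h\|_*^2\asymp nh_0^2+h_1^2$. Since $\sum_in_ih_i^2\asymp n^2h_0^2+nh_1^2$, we get $\gamma\asymp1/n$.

The likelihood depends only on $t=s_0+\epsilon s_1$, and is proportional to
$$\ell(t)=\exp\big\{-\tfrac n2\big[\log(t/\hat t)+\hat t/t-1\big]\big\},\qquad \hat t=(1+\epsilon)\|\xi\|^2/n .$$
With probability tending to one, $|\hat t-1|\le1/8$. Fix $s_0\in[1/4,1/2]$ and integrate $\pi_0\ell$ over $s_1$. The region $t\le3/4$ contributes $O(e^{-cn})$. On the rest $s_1\asymp t/\epsilon$, so the contribution has order
$$\epsilon^{a_1}\int_{3/4}^\infty t^{-a_1-1}\ell(t)\,dt\asymp\epsilon^{a_1}n^{-1/2}.$$
The total integral of $\pi_0\ell$ is at least $cn^{-1/2}$, as the region $1\le s_1\le2$ shows. Hence the posterior density of $s_0$ is comparable, throughout $[1/4,1/2]$, to a single number $p_n\to0$.

Let $f(\log s_0)$ be a fixed nonzero smooth function that vanishes unless $s_0\in[1/4,1/2]$. Then $\operatorname{Var}f\ge cp_n$ for large $n$. Given $\theta$, the law of $\log s_0$ is log-concave with variance at most $C/N$. A log-concave law on the line has Poincaré constant at most 12 times its variance [5]. Therefore $\mathrm E\operatorname{Var}(f\mid\theta)\le CN^{-1}\mathrm Ef'^2\le Cp_n/N$, and (5) completes the proof. ∎

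The slow region in this example is a ridge on which the random effects imitate the errors. Its posterior probability tends to zero, so an approximation to the posterior in total variation cannot detect it.

Proposition 1 has several limitations. Its constants are not explicit, and they depend on $r$ and on the gamma priors. It does not cover misspecified models, or the improper priors on the precisions that A&H allow. Finally, it counts iterations and says nothing about the cost of drawing $\theta$.

## Appendix A: Preliminary results

We use two standard facts about symmetric matrices $F,F'$ and a continuous function $g$ on an interval containing both spectra.

**(M1)** If $\operatorname{rank}(F-F')\le k$, then $|\operatorname{tr}g(F)-\operatorname{tr}g(F')|$ is at most $k$ times the total variation of $g$. This follows from interlacing.

**(M2)** $\|g(F)-g(F')\|_F\le\operatorname{Lip}(g)\|F-F'\|_F$. This follows by expanding both sides in the two eigenbases.

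Suppose that $\Phi(h)\le k$, where $k\ge2$. Then $1/s_i\le1+|w_i|\le k$, so $V\succeq I/k$. Separating the eigenvalues of $H$ that exceed 1 from the others gives
$$H=H^\sharp+H^\flat,\qquad\operatorname{rank}(H^\sharp)\le4k,\qquad\|H^\flat\|_F^2\le4k . \tag{13}$$

The next bound does not involve $N$. This is why Proposition 1 has no logarithmic factors.

**Lemma 6.** *For $k\ge2$ and $0<\epsilon\le1$, the set $\{D(h):\Phi(h)\le k\}$ has an $\epsilon$-net in Frobenius norm with at most $(k/\epsilon)^C$ points.*

*Proof.* Let $\mathcal S\subset\{\Phi\le k\}$ be a finite set whose matrices $D(h)$ are pairwise more than $\epsilon$ apart. It suffices to bound its size. Among the bases of $\operatorname{span}(\mathcal S)$ contained in $\mathcal S$, choose one, $h^1,\dots,h^{d'}$, of maximal volume. By Cramer's rule, each $h\in\mathcal S$ equals $\sum_lx_lh^l$ with $x\in[-1,1]^{d'}$. Decompose each $H(h^l)$ as in (13), and extend linearly in $x$. This gives
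$$V=I+OT(x)O^T+F(x).$$
Here $O$ is fixed and has $m\le4dk$ orthonormal columns (we may take $m\ge1$). The maps $T$ and $F$ are linear, and $\|F(x)\|_F\le2d\sqrt k\max_l|x_l|$.

Divide $[-1,1]^{d'}$ into at most $(k/\epsilon)^C$ cells, on each of which $F$ varies by at most $\epsilon/(8k^2)$ in Frobenius norm. Fix a cell, and a point $x^0$ of $\mathcal S$ in it, with matrix $V_0$. Put $T_x=T(x-x^0)$ and $\hat V(x)=V_0+OT_xO^T$. For the points of $\mathcal S$ in this cell, $\hat V\succeq I/(2k)$ and $\|\hat V^{-1}-V^{-1}\|_F\le\epsilon/4$. So their matrices
$$\Delta(x)=V_0^{-1}-\hat V(x)^{-1}=V_0^{-1}OT_x\big(I+O^TV_0^{-1}OT_x\big)^{-1}O^TV_0^{-1}$$
are pairwise more than $\epsilon/2$ apart.

In an orthonormal basis of $\operatorname{col}(V_0^{-1}O)$, the matrix $\Delta(x)$ has $m^2$ entries, which lie in $[-2k,2k]$ at these points. Each entry is a ratio of polynomials in $x$ of degree at most $m$. The common denominator is $\det\hat V(x)/\det V_0$, which is positive at these points. Compare each entry with every point of a grid of mesh $\epsilon/(2m)$ covering $[-2k,2k]$. After clearing the denominator, this gives $P\le Cm^3k/\epsilon$ polynomials of degree at most $m$.

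Two points with the same sign vector would have matrices $\Delta$ within $\epsilon/2$ of each other. So the points of $\mathcal S$ in the cell have distinct sign vectors. By Warren's theorem [28], in the form that allows zero signs [19], $P$ polynomials of degree at most $m$ in at most $d$ variables have at most $(CmP)^d$ sign vectors. Multiplying by the number of cells proves the lemma. ∎

**Lemma 7.** *Let $t(h)=\sum_{j:h_j>1}\sigma_j$. Then $S_i(h)\preceq4S_i(0)/s_i+R_i$, where $R_i\succeq0$ has rank at most $2t(h)$. Consequently,*
$$\operatorname{tr}S_i(h)\le4\sigma_i/s_i+2t(h).$$
*If every $h_j\ge-1/2$, then $S_i(h)\succeq S_i(0)/(2s_i)$.*

*Proof.* Let $\hat v$ stack the vectors $(\lambda_j^*)^{1/2}u_j$. Let $Q$, with $0\preceq Q\preceq I$, be the square root of its conditional covariance at $h=0$. Put $W=\bigoplus_jw_jI_{q_j}\prec I$. The conditional law of $\hat v$ at $h$ is the law at 0 reweighted by $\exp(\hat v^TW\hat v/2)$. Its covariance is therefore $Q(I-QWQ)^{-1}Q$, and the $i$th diagonal block of this matrix is $s_iS_i(h)$.

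Let $\Pi$ project onto the blocks with $h_j>1$. Then $W\preceq(I+\Pi)/2$, so $I-QWQ\succeq(I-Q\Pi Q)/2$. Since $\operatorname{tr}(Q\Pi Q)=t(h)$, at most $2t(h)$ eigenvalues of $(I-QWQ)^{-1}$ exceed 4. This proves the first claim. For the trace, use that claim on $\ker R_i$, and use $S_i\preceq I$ on its orthogonal complement. If every $h_j\ge-1/2$, then $W\succeq-I$ and $I-QWQ\preceq2I$, which gives the last claim. ∎

## Appendix B: Proof of Lemma 1

The Hanson–Wright inequality [26] gives $\Pr(|\mathcal N(F)|>Cx\|F\|_F)\le2e^{-x}$ for $x\ge1$. Let $g$ be any of the four functions $x$, $x^2$, $\max(x,-1)$ and $\max(x,-1)^2$. For $j\ge1$ and $l\ge0$, Lemma 6 provides a $2^{-j-l}$-net $\mathcal M_{jl}$ of $\{D(h):\Phi\le2^j\}$ with at most $e^{C(j+l)}$ points. By a union bound, with probability at least $1-\delta/2$, for all $g$, $j$ and $l$,
$$|\mathcal N(g(F))|\le Cj\|g(F)\|_F\qquad(F\in\mathcal M_{j0}),$$
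$$|\mathcal N(g(F)-g(F'))|\le C(j+l)\|g(F)-g(F')\|_F\qquad(F\in\mathcal M_{jl},\ F'\in\mathcal M_{j,l+1}).$$

Given $h$, take the least $j\ge1$ with $\Phi\le2^j$, and approximate $D(h)$ in each $\mathcal M_{jl}$. On the relevant spectra $\operatorname{Lip}(g)\le2^{j+1}$. By (M2), the images under $g$ of successive approximations differ by at most $4\cdot2^{-l}$. Summing over $l$ yields
$$|\mathcal N(g(D))|\le C\log(2\Phi)\big(1+\|g(D)\|_F\big).$$
Hence $|\mathcal N(D)|$, $|\mathcal N(\tilde D)|$ and $|\mathcal N(\tilde D^2)|$ are at most $C\Phi^{3/5}$. Also $\|D\|\le\max(1,\|w\|)\le\Psi^{1/2}$, so
$$|\Psi-\Phi|=|\mathcal N(D^2)|\le C\Psi^{1/2}\Phi^{3/5}.$$
This implies $\Phi\le C\Psi^{5/4}$ and $\Psi\le C\Phi^{6/5}$, and (b) follows. To finish (a), note that
$$\kappa\le1+4\|\tilde D\|_F^2=1+4\|\tilde D\xi\|^2-4\mathcal N(\tilde D^2)\le C\Psi .$$

The upper bounds in (c) follow from Markov's inequality. For $\|H\xi\|$, apply it to each member of a Frobenius-orthonormal basis of $\operatorname{span}(A_0,\dots,A_r)$. For the lower bound, let $F\succeq0$ be nonzero. Then $\mathrm Ee^{-x\xi^TF\xi}\le(1+2x\operatorname{tr}F)^{-1/2}$ for $x\ge0$. Taking $x=1/(2\epsilon\operatorname{tr}F)$ gives $\Pr(\xi^TF\xi\le\epsilon\operatorname{tr}F)\le\sqrt{e\epsilon}$. So (c) holds with probability at least $1-\delta/2$. ∎

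## Appendix C: Proof of Lemma 2

First let $t=\max(1,\max_i|h_i|)$. Then $\|H(h/t)\|\le1$, so $\|H(h/t)\|_F^2\le\kappa$. Also $\min(h_i^2,1)\le\|h/t\|^2$ for each $i$. Hence
$$\sum_in_i\min(h_i^2,1)\le d\,\|h/t\|_*^2/\gamma_2\le C\kappa/\gamma_2 .$$

Next let $t=(8/\gamma_1)^{1/2}$ and $\mathcal L=\{j:h_j>t\}$. Fix $j\in\mathcal L$. We have $H\succeq tA_j-I$, and at most $\kappa-1$ eigenvalues of $H$ are at least 1. So at most $\kappa-1$ eigenvalues of $A_j$ are at least $2/t$. Therefore
$$\gamma_1n_j\le1+\tfrac12\|A_j\|_F^2\le\kappa+2q_j/t^2\le\kappa+\gamma_1n_j/2,$$
that is, $n_j\le2\kappa/\gamma_1$.

Obtain $h'$ from $h$ by setting the coordinates in $\mathcal L$ to zero. By (M1),
$$\kappa(h')\le\kappa+2\sum_{j\in\mathcal L}q_j\le C\kappa/\gamma_1 .$$
Since $H(h')\preceq H(h)$, at most $\kappa$ eigenvalues of $H(h')$ exceed 1. All of its eigenvalues lie in $[-1,t]$. Thus $\|H(h')\|_F^2\le t^2\kappa+\kappa(h')$, and
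$$\gamma\sum_{j\notin\mathcal L}n_jh_j^2\le\|h'\|_*^2\le C\kappa/\gamma_1 .$$
Adding the terms with $j\in\mathcal L$ gives the bound $C\kappa/(\gamma\gamma_1)$. ∎

## Appendix D: Proof of Lemma 3

(a) By (9), $J_i\le q_i/2+\|m_i\|^2$. If $s_i\le1$, then (8) and Lemma 1(c) give $\|m_i\|^2\le Cq_i+2s_i\Psi$.

If $s_i>1$, let primes denote values at the point where $s_i$ is doubled. Put $P=s_iV^{-1/2}A_iV^{-1/2}\preceq I$. Then
$$D'-D=V^{-1/2}P(I+P)^{-1}V^{-1/2}\succeq\tfrac12s_iV^{-1}A_iV^{-1},$$
and this difference has rank at most $q_i$. So
$$\tfrac12\|m_i\|^2\le\xi^T(\tilde D'-\tilde D+D^2)\xi\le\operatorname{tr}(\tilde D'-\tilde D)+\mathcal N(\tilde D')-\mathcal N(\tilde D)+\Psi .$$
The trace is at most $2q_i$ by (M1). In passing from $D$ to $D'$, the sum of squares of the negative eigenvalues does not increase. By (M1), that of the positive eigenvalues increases by at most $q_i$. Hence $\Phi'\le\Phi+q_i+1$, and Lemma 1(b) gives $\|m_i\|^2\le C(n_i+\Psi)$.

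Since $w_i^2\min(1,s_i)\le|w_i|\le\Psi^{1/2}$, we obtain
$$J\le C\sum_in_iw_i^2+C\Psi^{3/2}. \tag{14}$$
Also $|w_i|\le\max(1,1/s_i)\min(|h_i|,1)$ and $s_i^{-2}\le2\Psi$. Lemmas 1(a) and 2 now give $J\le C\Psi^2/\gamma_*$.

(b) Take $c_0\le1/384$, so that $\gamma_*\ge1/4$. By (10) and Lemmas 1(a) and 2, the quantity in Lemma 7 satisfies $t(h)\le C\varphi\Psi$. Decrease $c_0$ so that $\varphi\Psi\le c_0$ forces $2t(h)<1$. At such points $R_i=0$, and $S_i\preceq4S_i(0)/s_i$. The matrix $M_iS_i(0)M_i^T=A_i-A_i^2$ has trace at most $\sigma_i$. Hence, by (8), (9) and Lemma 1(c),
$$J_i\le2\sigma_i/s_i+4(\xi-D\xi)^T(A_i-A_i^2)(\xi-D\xi)\le C\sigma_i\Psi\le C\varphi n_i\Psi . \tag{15}$$

We next show that, at every $h$,
$$\sum_in_iw_i^2\le C(\Psi^{3/2}+\varphi\Psi^2). \tag{16}$$
By Lemma 2, the coordinates with $s_i\ge1/8$ contribute at most $C\Psi$. Suppose that $s_i<1/8$. Let $h'$ be the point where $s_i$ is raised to $s_i'=\max(s_i,48\varphi)\le1/8$. Then $t(h')=t(h)$ and $V(h')\succeq V(h)$. Note also that $\sigma_i\le3\varphi q_i$. By (8) and Lemma 7,
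$$q_i=\operatorname{tr}S_i(h')+s_i'\operatorname{tr}\big(V(h')^{-1}A_i\big)\le q_i/4+C\varphi\Psi+s_i'\operatorname{tr}(V^{-1}A_i).$$
Now $V^{-1}\preceq2I+\tilde D-D$, and
$$\operatorname{tr}(\tilde D-D)\le\|D\xi\|^2+|\mathcal N(D)|+|\mathcal N(\tilde D)|\le C\Psi .$$
So $\operatorname{tr}(V^{-1}A_i)\le2q_i+C\Psi$. It follows that $q_i\le C(s_i+\varphi)\Psi$. Multiplying by $w_i^2$ proves (16).

If $\varphi\Psi>c_0$, then (14) and (16) give $J^2\Psi^{-4}+J\Psi^{-3}\le C(\Psi^{-1}+\varphi)\le C\varphi$. If $\varphi\Psi\le c_0$, they give $J\le C\Psi^{3/2}$, while (15) and (16) give $J\le C\varphi\Psi^{5/2}$. These two bounds again yield $J^2\Psi^{-4}+J\Psi^{-3}\le C\varphi$.

(c) On $c_1B$, Lemma 7 gives
$$J_i\ge c\operatorname{tr}S_i(0)^2+\tfrac12\big\|(A_i-A_i^2)^{1/2}(\xi-D\xi)\big\|^2 .$$
By Lemma 1(c), $\|D\xi\|\le2\|H\xi\|\le Cc_1$ there. Also $\|A_i-A_i^2\|\le\operatorname{tr}(A_i-A_i^2)$. So for small $c_1$, Lemma 1(c) shows that the second term is at least $c\operatorname{tr}(A_i-A_i^2)$. Finally, $\operatorname{tr}S_i(0)^2+\operatorname{tr}(A_i-A_i^2)=\sigma_i$. ∎

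## Appendix E: Proof of Lemma 4

Use polar coordinates $h=e^\tau\omega$ with $\|\omega\|=1$. On each ray, $\pi$ induces the measure $e^{-U(\tau)}d\tau$, where $U=-\log\pi-d\cdot\tau$, and $\mathcal R$ is differentiation in $\tau$. We have $\mathcal R\log\det V=\operatorname{tr}D$ and $\mathcal RD=D-D^2$. So (7) gives
$$U'=\sum_i\big\{b_i\lambda_i^*w_i^2+(a_i+1-b_i\lambda_i^*)w_i\big\}+\tfrac12\|D\xi\|^2-\tfrac12\mathcal N(D)-d .$$
By Lemma 1(b), $U'\ge2c\Psi-C$. By Lemma 1(a), we may choose $k_0$ so large that $U'\ge c\Psi-C1_\Omega$.

Since $\Psi'\ge0$,
$$\big(f^2\Psi^{-k-1}e^{-U}\big)'\le(2ff'-U'f^2)\Psi^{-k-1}e^{-U}.$$
Integrate over $(-\infty,\tau_1]$, for any $\tau_1$ on the ray. The boundary term vanishes at $-\infty$ and is nonnegative at $\tau_1$. Hence
$$c\int f^2\Psi^{-k}e^{-U}\le2\int ff'\Psi^{-k-1}e^{-U}+C\int1_\Omega f^2e^{-U},$$
and all these integrals are finite. Use $2ff'\Psi^{-1}\le(c/2)f^2+(2/c)f'^2\Psi^{-2}$, and absorb the first term on the left. Then let $\tau_1$ increase to the end of the ray, and integrate over $\omega$. ∎

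## Appendix F: Proof of Lemma 5

We join each point of $\Omega$ to a uniform point of $B$, as in the classical proof of the Poincaré inequality on a star-shaped domain.

**Comparison along segments.** Let $h\in\Omega$, $\zeta\in B$ and $t\in[0,1]$, and put $z=th+(1-t)\zeta$. Write $s_i=1+h_i$. Since $s_i\ge1/k_0$ and $|\zeta_i|\le1/2$,
$$1+z_i\ge ts_i+(1-t)/2\ge c(1+ts_i). \tag{17}$$
So $V(z)$ and $V(th)$ both dominate $cI$, and $\|D(z)-D(th)\|_F\le C\|H(\zeta)\|_F\le C$. As $\Phi(th)\le k_0$, we get $\Phi(z)\le C$. By Lemma 1, $\Psi(z)\le k_1$ for some constant $k_1$, and $|\mathcal N(D(z))|\le C$.

Write $-\log L=\mathcal K-\mathcal N(D)/2$, where $\mathcal K=(\log\det V-\operatorname{tr}D)/2$. We have $\mathcal R\mathcal K=\|D\|_F^2/2\ge0$, so $\mathcal K(th)\le\mathcal K(h)$. The derivative of $\mathcal K$ in the direction $\zeta$ is $\operatorname{tr}(V^{-1}DH(\zeta))/2$, which is bounded by $C$ between $th$ and $z$. Therefore
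$$L(h)\le CL(z). \tag{18}$$
Since $L(0)=1$, this includes the bounds $L\le C$ on $\Omega$ and $L\ge c$ on $B$. By (17), we also have $\pi_0(z)\asymp\prod_i(2+z_i)^{-a_i-1}$ at all such points $z$.

**Volume of $\Omega$ in a unit cube.** Let $h,h'\in\Omega$ lie in the same unit cube. Then $\|H(h-h')\|\le1$. By (13), $H(h-h')$ is the sum of a matrix of rank at most $8k_0$ and a matrix of squared Frobenius norm at most $16k_0$. Projecting onto the range of the first and onto its orthogonal complement gives $\|H(h-h')\|_F^2\le24k_0$. So $\|h-h'\|_*\le C$, and
$$|\Omega\cap\mathcal C|\le C|B|\quad\text{for every unit cube }\mathcal C\text{ with sides parallel to the axes}. \tag{19}$$

Summing over cubes gives $\int_\Omega\pi_0L\,dh\le C|B|$. Lemma 4 with $f=1$ and $k=0$ gives $\pi(\Omega)\ge c$. Hence $\mathcal Z\le C|B|$, and $\pi\ge c/|B|$ on $B$.

**The inequality.** Let $\eta=\min(1,a_0,\dots,a_r)/4$, and define
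$$\mathcal E(z)=\sum_i\frac{(1+z_i)^2(\partial_if(z))^2}{n_i},\qquad\chi(t,h)=\sum_i\Big(\frac{1+s_i}{1+ts_i}\Big)^2 .$$
We have $|h_i|\le(1+s_i)\min(|h_i|,1)$ and $\sum_in_i\zeta_i^2\le1/\gamma$. Since $\kappa\le C$ on $\Omega$, Lemma 2 and (17) give
$$\sum_i\frac{n_i(h_i-\zeta_i)^2}{(1+z_i)^2}\le\frac{C\chi(t,h)}{\gamma_*}.$$
By Jensen's inequality, and the Cauchy–Schwarz inequality with the integrable weight $t^{\eta-1}$,
$$(f(h)-\bar f)^2\le\frac C{\gamma_*|B|}\int_B\int_0^1t^{1-\eta}\chi(t,h)\,\mathcal E(z)\,dt\,d\zeta . \tag{20}$$

Fix $t$. Let $p_t$ be the density of the image, under $(h,\zeta)\mapsto z$, of the measure $\chi(t,h)\pi(h)\,dh\,d\zeta/|B|$ on $\Omega\times B$. It vanishes outside $\{\Psi\le k_1\}$. We claim that
$$p_t(z)\le Ct^{2\eta-2}\pi(z). \tag{21}$$
Given (21), integrating (20) over $\Omega$ against $\pi$ proves the lemma, because $\int_0^1t^{\eta-1}dt<\infty$.

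If $t\ge1/2$, then $\chi\le4d$ and $1+z_i\asymp s_i$. So $\pi(h)\le C\pi(z)$ by (18). For fixed $\zeta$, the map $h\mapsto z$ has Jacobian at least $2^{-d}$, and (21) follows.

If $t<1/2$, change variables from $\zeta$ to $z$ instead. Partition the values of $h$ into the cubes $\{m_i-1\le s_i<m_i\text{ for all }i\}$, where the $m_i$ now denote positive integers. A cube contributes to $p_t(z)$ only if $|tm_i-z_i|\le2$ for all $i$. By (18) and (19),
$$p_t(z)\le\frac{CL(z)}{\mathcal Z\,t^2}\sum_{m:\ \max_i|tm_i-z_i|\le2}\ \sum_j\min(1,tm_j)^{2\eta}\prod_im_i^{-a_i-1}. \tag{22}$$
For $x>-1$ and $\epsilon\in\{0,2\eta\}$, we have
$$\sum_{l\ge1:\ |tl-x|\le2}\min(1,tl)^\epsilon\,l^{-a_i-1}\le Ct^\epsilon(2+x)^{-a_i-1}.$$
For $x\le4$ this holds because $\sum_ll^{\epsilon-a_i-1}<\infty$. For $x>4$ there are at most $5/t$ terms, each at most $(x/2t)^{-a_i-1}$, and $t^{a_i}\le t^\epsilon$. Applying this bound in each coordinate shows that the sum in (22) is at most $Ct^{2\eta}\pi_0(z)$. This proves (21). ∎
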